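# Batch–Regret Tradeoffs for Near-Optimal Assortment Learning Under the Markov Chain Choice Model with a Fixed Display Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer who can display at most $K$ of $N$ products seeks an $\alpha$-optimal assortment under an unknown Markov chain choice (MCC) model. Li et al. (2024) test $O(N^2)$ assortments in one batch and obtain $\alpha$-regret $\mathrm{poly}(N)\log T$ over $T$ periods. We study how far the dependence on $N$ can be improved when $K\ge2$, $\alpha<1$, and the price range are fixed. For every fixed number $B$ of exploration batches, we give a policy with $\alpha$-regret $O(N^{1+1/B}\log T)$. The exponent is optimal whenever $\alpha$ exceeds the greedy ratio $1-(1-1/K)^K$: even with equal prices, every $B$-batch policy incurs $\Omega(\min\{T,N^{1+1/B}\})$. For one batch, $\alpha>1/K$, and $T\ge N^3$, the optimal order is exactly $N^2\log T$. These lower bounds give no credit for periods that beat the benchmark; for $\alpha$ close to one they also hold with such credit. The proofs connect assortment learning to sorting in rounds.

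**Keywords:** online learning • assortment planning • Markov chain choice model • limited adaptivity • lower bounds

## 1. Introduction

Retailers learn about substitution by changing their displays and recording what sells. Such experiments are usually planned in batches, because each revision of the plan must be coordinated with stores and suppliers. A retailer with a large catalog and a small display therefore needs to know how many assortments to test and how much an additional planning round would save.

The Markov chain choice (MCC) model of Blanchet et al. (2016) is a natural setting for this question. A customer moves between products according to a Markov chain until she finds one on display or leaves. The model has about $N^2$ parameters for $N$ products, and the retailer never sees the customer's moves.

Li et al. (2024) proposed FastLinETC, which tests a fixed list of $O(N^2)$ assortments, estimates every parameter, and then commits. Their Theorem 2 bounds the regret against an $\alpha$-optimal benchmark by $\kappa_2\log T$, where $\kappa_2$ contains an explicit factor $N^7$. In discussing exact regret, they also suggest that several batches might give better bounds.

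This work studies their Theorem 2 under a fixed display limit. We show that a quadratic cost is unavoidable with one batch unless $\alpha$ is small. Further batches reduce the exponent of $N$, and for $\alpha$ above the greedy ratio they do so at exactly the rate known for sorting.

### 1.1. Key Results and Contributions

Let $K\ge2$ be the display limit and let $g_K:=1-(1-1/K)^K$. We treat $K$, $\alpha<1$, the price range, and the number of batches $B$ as constants. We measure performance by the *truncated $\alpha$-regret*, which gives no credit for periods above the benchmark. Our upper bounds apply directly to the $\alpha$-regret of Li et al. (2024), and our lower bounds apply to it when $\alpha$ is close to one.

i. **Upper bound.** With $B$ batches, the truncated $\alpha$-regret is $O(N^{1+1/B}\log T)$ (Theorem 1). The policy tests only singletons and pairs. It needs no lower bound on arrival or exit probabilities.

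ii. **Matching exponent.** If $\alpha>g_K$, every $B$-batch policy incurs $\Omega(\min\{T,N^{1+1/B}\})$ on some instance with equal prices (Theorem 2). For $K\ge3$, these instances satisfy the assumptions of Li et al. (2024).

iii. **Thresholds in $\alpha$.** With equal prices and $B\ge K$, the condition $\alpha>g_K$ cannot be lowered, because greedy selection gives $O(N\log T)$ below it. With one batch the threshold is $1/K$. Above it, the optimal order for $T\ge N^3$ is $N^2\log T$ (Theorem 3).

**Table 1.** Worst-Case Truncated $\alpha$-Regret (Equal Prices, $T\ge N^3$)

| Batches | Ratio | Lower bound | Upper bound |
|---|---|---|---|
| $B=1$ | $\alpha<1/K$ | none claimed | $N\log T$ |
| $B=1$ | $\alpha>1/K$ | $N^2\log T$ | $N^2\log T$ |
| $B\ge K$ | $\alpha<g_K$ | none claimed | $N\log T$ |
| any fixed $B$ | $\alpha>g_K$ | $N^{1+1/B}$ | $N^{1+1/B}\log T$ |

The main new tool is a dichotomy for MCC models (Lemma 3). Consider a long sequence of products whose pairwise sales all look alike. Either the sales of the middle product against an outside product can be inferred without a test, or the middle product can be discarded at almost no loss.

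### 1.2. Literature Review

**1.2.1. Optimization and Estimation in MCC Models.** Blanchet et al. (2016) related the unconstrained problem to optimal stopping, and Feldman and Topaloglu (2017) studied its linear programming form. Désir et al. (2020) gave a $(1/2-\varepsilon)$-approximation under a cardinality constraint. Gupta and Hsu (2020) identified the model from $O(N^2)$ small assortments. Our Equation (2) is the two-product case of their identity. Yu et al. (2026) design experiments with $O(\log N)$ assortments and note that these do not identify an MCC model. Ahmadnejadsaein et al. (2026) study which experiments suffice for optimization under the multinomial logit model.

**1.2.2. Online Learning with Limited Adaptivity.** The closest result is Theorem 2 of Li et al. (2024), which covers more general constraints than ours. Gallego and Lu (2021) obtain $O(N^2\log T)$ regret for the unconstrained MCC problem with a known gap. With equal prices, revenue is submodular, so the greedy rule of Nemhauser et al. (1978) can be run on estimates, as in Nie et al. (2022). Theorem 3(i) is this standard argument. Limited adaptivity has been studied for multiarmed bandits (Perchet et al. 2016), logit bandits (Dong et al. 2020), and submodular maximization (Balkanski and Singer 2018). We know of no earlier tradeoff between batches and catalog size for the MCC model.

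**1.2.3. Sorting in Rounds.** For fixed $B$, randomized sorting in $B$ rounds takes $\Theta(N^{1+1/B})$ comparisons (Alon et al. 1986, Alon and Azar 1988). We borrow geometrically growing samples of pivots from this literature. Our lower bound adapts the method of counting acyclic orientations (Manber and Tompa 1984, Boppana 1989). The leave-one-out step in Lemma 4 is the sampling argument of Clarkson (1995) and Gärtner and Welzl (2001). Kane et al. (2017) use a related argument to infer unqueried labels.

### 1.3. Organization

Section 2 states the problem, and Section 3 describes the policy. Section 4 presents the theorems and proves the upper bound. Section 5 proves the lower bounds and thresholds, and Section 6 concludes.

We write $[y]_+:=\max\{y,0\}$. The *spread* of a finite family of numbers is its maximum minus its minimum.

## 2. Problem Description and Model Formulation

### 2.1. Assortment Selection Under the MCC Model

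Let $\mathcal N=\{1,\dots,N\}$ be the products and let $0$ denote leaving without a purchase. Prices $r_i\in[\beta,1]$ are known, where $\beta>0$. A customer's *path* starts at $i\in\mathcal N\cup\{0\}$ with probability $\lambda_i$, moves from product $i$ to $k$ with probability $\rho_{ik}$, and ends at $0$. We write $\theta=(\lambda,\rho)$.

**Assumption 1.** *From every product, the path reaches $0$ with probability one.*

When $S$ is offered, the customer buys the first product of $S$ on her path, if there is one. Let $\pi(i,S)$ be the probability that she buys $i$, and let $r(S):=\sum_{i\in S}r_i\pi(i,S)$. Define

$$h_i:=\pi(i,\{i\}),\qquad p_{ik}:=\pi(i,\{i,k\}),\qquad H_{ik}:=\mathbb P[\text{a path started at } i \text{ visits } k].$$

Thus $h_i$ is the probability of visiting $i$, and $H_{ii}=1$. For distinct $i,k\in S$ we have $\pi(i,S)\le p_{ik}\le h_i$. The Markov property at the first visit to $S$ gives

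$$\sum_{i\in S}\pi(i,S)H_{ik}\le h_k\quad(k\in\mathcal N),\qquad\text{with equality if }k\in S.\tag{1}$$

In particular,

$$h_k=p_{ki}+p_{ik}H_{ik},\qquad i\ne k.\tag{2}$$

Our lower bounds use the parameter space $\Theta_N$ of models with $\lambda_0>0$ and, for all products $i$ and $k$,

$$\rho_{ii}=0,\qquad \rho_{i0}>0,\qquad N^{-7}\le\lambda_i/\lambda_0\le N^7,\qquad \rho_{ik}/\rho_{i0}\le N^7.$$

This is a box of the kind required by Assumption 2 of Li et al. (2024).

### 2.2. Near-Optimal Assortments and Regret

An assortment is feasible if $|S|\le K$, where $2\le K\le N$. For $A\subseteq\mathcal N$, let $\mathrm{OPT}(A)$ be the largest revenue of a feasible subset of $A$, and let $\mathrm{OPT}:=\mathrm{OPT}(\mathcal N)$. A feasible $S$ is *$\alpha$-optimal* if $r(S)\ge\alpha\,\mathrm{OPT}$. Let $r^\alpha$ be the smallest revenue of an $\alpha$-optimal assortment.

In period $t$, a policy $P$ offers a feasible $S_t$ to a new independent customer and observes her purchase. Define

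$$\mathsf{Reg}^\alpha_P(T,\theta):=\mathbb E\sum_{t=1}^T\big(r^\alpha-r(S_t)\big),\qquad \mathsf{Reg}^{\alpha+}_P(T,\theta):=\mathbb E\sum_{t=1}^T\big[r^\alpha-r(S_t)\big]_+ .$$

The first is the $\alpha$-regret of Li et al. (2024). The second is the truncated $\alpha$-regret, which the proof of their Theorem 2 also bounds. We always have $\mathsf{Reg}^\alpha_P\le\mathsf{Reg}^{\alpha+}_P$, with equality if every $\alpha$-optimal assortment is optimal.

### 2.3. Batched Policies

**Definition 1** ($B$-Batch Policy). A *schedule* is an infinite sequence of feasible assortments. A $B$-batch policy chooses its first schedule before seeing any data. For $\ell=1,\dots,B$, it follows schedule $\ell$ until a stopping time and then uses all data so far to choose schedule $\ell+1$. It follows schedule $B+1$ until period $T$. The policy may be randomized and may know $T$.

FastLinETC is a one-batch policy whose last schedule is constant.

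## 3. PivotETC Algorithm

### 3.1. Challenges and Overview

Accurate estimates of all $h_i$ and $p_{ik}$ suffice to find a near-optimal assortment. The difficulty is that we can afford to test only a vanishing fraction of the pairs. Two models show how tests can be saved.

**Example 1.** Suppose the products lie in a hidden order, and a customer scans them in that order, noticing each independently with the same probability. Testing a pair reveals which product comes first. If $j$ lies between two products that both follow $x$, then the pair $\{x,j\}$ needs no test.

Suppose instead that the chain treats a large group of equally priced products symmetrically. Tests against other members say little about a possible direct link from an outside product $x$ to a member $j$. However, $j$ is then dispensable, because another member can take its place. □

We will show that one of these two savings applies within every sufficiently large set of products. The policy samples *pivots*, learns all pairs that contain a pivot, and uses them to infer other pairs or discard products.

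### 3.2. Description of PivotETC

**3.2.1. Inputs and Initialization.** The policy takes a small constant $\varepsilon>0$ and sets

$$\xi:=\frac{\beta(1-\alpha)}{8K},\qquad \delta_\ell:=\varepsilon^{6^{B-1-\ell}}\ \ (0\le\ell<B),\qquad q_\ell:=N^{\ell/B-1}\ \ (1\le\ell\le B),$$

$$n_0:=\big\lceil7\delta_0^{-2}\log(2N^{K+2}T)\big\rceil .$$

It maintains a set $A$ of active products. A pair is *settled* once estimates $\hat p_{ik}$ and $\hat p_{ki}$ have been recorded, and *open* before that.

**3.2.2. Exploration Phase.** The first batch cycles through a list that includes all singletons. It stops after the first cycle in which some singleton reaches $n_0$ sales. Let $n$ be the number of cycles, and put $\mu:=n_0/n$. To *test* an assortment in any batch means to offer it $n$ times and record its sales frequencies. In particular, $\max_i\hat h_i=\mu$.

**Definition 2** (Ladder). A *$(\gamma,M)$-ladder for $(x,j)$* is a sequence $W$ of $2M+1$ distinct products other than $x$, with $j$ in the middle, such that each of the following six families has spread at most $\gamma$:

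$$\{r_k\},\quad\{h_k/\mu\},\quad\{p_{ik}/\mu\}_{i\prec k},\quad\{p_{ki}/\mu\}_{i\prec k},\quad\{p_{xk}/\mu\}_{k\ne j},\quad\{p_{kx}/\mu\}_{k\ne j}.$$

Here $i$ and $k$ range over $W$, and $\prec$ is the order of the sequence. With $k^*$ the successor of $j$, the *slope* of the ladder is

$$\psi:=\mu^{-1}\min\big\{|p_{jk^*}-p_{k^*j}|,\ p_{jk^*}+p_{k^*j}-\max\{h_j,h_{k^*}\}\big\}.$$

*Empirical* ladders and slopes use the recorded estimates. The definition does not involve the pair $\{x,j\}$.

**3.2.3. Exploitation Phase.** Because $q_B=1$, every active pair is settled after batch $B$. Put $\hat H_{ii}:=1$ and

$$\hat H_{ik}:=\frac{[\hat h_k-\hat p_{ki}-2\varepsilon\mu]_+}{\hat p_{ik}+\varepsilon\mu},\qquad i\ne k.$$

Let $(\hat S,\hat w)$ solve

$$\max\Big\{\sum_{k\in S}\hat h_kw_k:\ S\subseteq A,\ |S|\le K,\ w\in\mathbb R_+^S,\ \sum_{k\in S}\hat H_{ik}w_k\le r_i\ \ (i\in S)\Big\}.\tag{3}$$

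**Algorithm 1** (PivotETC)

*Phase 1. Exploration.* Start with $A=\mathcal N$ and all pairs open. For $\ell=1,\dots,B$:

1. Make each active product a pivot for this batch, independently with probability $q_\ell$.
2. Test and settle every open active pair that contains a pivot. If $\ell=1$, also test all singletons, and then remove from $A$ every $i$ with $\hat h_i<\xi\mu$.
3. If $\ell<B$, put $\delta:=\delta_{\ell-1}$, $\zeta:=\delta^{1/5}$, and $M:=\lceil\zeta^{-4}\rceil$. For each open active pair $x<j$, search for an empirical $(3\delta,M)$-ladder for $(x,j)$ whose members other than $j$ are active pivots. If one is found:
   - If its empirical slope is at least $\zeta$, settle the pair by $(\hat p_{xj},\hat p_{jx}):=(\hat p_{xk^*},\hat p_{k^*x})$.
   - Otherwise, mark $j$.
4. Remove all marked products from $A$.

*Phase 2. Exploitation.* Offer $\hat S$ in every remaining period.

The policy simply stops if period $T$ is reached during exploration.

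## 4. Performance Analysis of PivotETC

Our main results are the following.

**Theorem 1** (Regret with $B$ Batches). *Fix $K\ge2$, $B\ge1$, $\alpha\in(0,1)$, and $\beta\in(0,1]$. There are constants $\varepsilon$ and $\kappa$, depending only on these four numbers, such that the policy $P$ of Algorithm 1 satisfies*

$$\mathsf{Reg}^{\alpha+}_P(T,\theta)\le\kappa N^{1+1/B}\log T$$

*for all $N\ge K$, $T\ge2$, prices in $[\beta,1]$, and $\theta$ satisfying Assumption 1. The expected number of assortments tested is at most $\kappa N^{1+1/B}$.*

**Theorem 2** (Lower Bound Above the Greedy Ratio). *Fix $K\ge2$ and $\alpha\in(g_K,1)$, and let all prices equal one. There are $c,N_0>0$, depending only on $K$ and $\alpha$, with the following property. For $N\ge N_0$, $1\le B\le\log_2N$, and $T\ge1$, every $B$-batch policy $P$ has some $\theta\in\Theta_N$ with*

$$\mathsf{Reg}^{\alpha+}_P(T,\theta)\ge c\min\{T,N^{1+1/B}\}.$$

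*The same bound holds for $\mathsf{Reg}^\alpha_P$ if $T\le cN^{1+1/B}$ or if $\alpha>1-(K-1)/K^2$.*

**Theorem 3** (Thresholds). *Fix $K\ge2$ and $\alpha\in(0,1)$, and let all prices equal one. The constants below depend only on $K$ and $\alpha$.*

i. *If $\alpha<1-(1-1/K)^{\min\{B,K\}}$, some $B$-batch policy has $\mathsf{Reg}^{\alpha+}_P(T,\theta)\le\kappa N\log T$ for all $T\ge2$ and all $\theta$ satisfying Assumption 1.*

ii. *If $\alpha>1/K$, $N\ge N_0$, and $T\ge N^3$, every one-batch policy has some $\theta\in\Theta_N$ with $\mathsf{Reg}^{\alpha+}_P(T,\theta)\ge cN^2\log T$. The same bound holds for $\mathsf{Reg}^\alpha_P$ if $\alpha>1-1/K$.*

**Remark 1** (Comparison with FastLinETC). For fixed $K\ge3$, the static problem can be solved by enumeration, so Theorem 2 of Li et al. (2024) applies to every $\alpha<1$. In this setting, Theorems 1 and 3(ii) give the best possible form of their bound for one batch and $\alpha>1-1/K$, namely $N^2\log T$. For $\alpha>g_K$, Theorem 2 shows that $\alpha$-regret $N\,\mathrm{polylog}(NT)$ at all horizons requires $\Omega(\log N/\log\log N)$ batches.

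**Remark 2** (Size of the Constants). For $B\ge2$, the constant $\kappa$ in Theorem 1 involves a Ramsey number and is very large. The search for ladders takes polynomial time, but of very high degree. The theorem identifies the exponent of $N$ and is not meant as a practical procedure.

**Remark 3** (Role of the Markov Property). Theorem 1 fails for general ranking-based demand when $B\ge2$. In the planted model of Section 5.2, let each customer rank the products she visits in a fresh random order. The data are then independent of the planted set until two of its products are offered together. Beating $g_K$ by a constant therefore takes $\Omega(N^2)$ periods, even with full adaptivity.

### 4.1. Proof Outline

Section 4.2 expresses revenue through the matrix $H$. Section 4.3 shows that a steep ladder justifies copying an estimate and that a flat ladder justifies discarding a product. It also shows that only $O(N/q_\ell)$ pairs lack a ladder after batch $\ell$, in expectation. The next batch tests an $O(q_{\ell+1})$ fraction of them, which is $O(N^{1+1/B})$ pairs. Section 4.4 combines these facts.

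### 4.2. Hitting Probabilities and Revenue

The next two lemmas are standard potential theory for Markov chains (Kemeny et al. 1976). Proofs are in the appendix.

**Lemma 1.** *We have $H_{ik}\ge H_{ix}H_{xk}$ for all products $i,x,k$. Moreover, for every nonempty $W\subseteq\mathcal N$ and $x\in\mathcal N$, there are $\nu^x,\omega^x\in\mathbb R_+^W$ such that $\sum_i\nu^x_i\le1$, $\sum_ih_i\omega^x_i\le h_x$, and*

$$H_{xk}=\sum_{i\in W}\nu^x_iH_{ik},\qquad H_{kx}=\sum_{i\in W}H_{ki}\omega^x_i\qquad(k\in W).$$

Let $F(S):=\max_{S'\subseteq S}r(S')$.

**Lemma 2.** *Let $S\subseteq\mathcal N$.*

i. *If $w\in\mathbb R_+^{\mathcal N}$ and $(Hw)_i\ge r_i$ for all $i\in S$, then $F(S)\le h^\top w$.*

ii. *There are $S^\circ\subseteq S$ and $w\in[0,1]^{\mathcal N}$ supported on $S^\circ$ such that $(Hw)_i\ge r_i$ on $S$, equality holds on $S^\circ$, and $F(S)=h^\top w$.*

### 4.3. Inference and Elimination by Ladders

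**Lemma 3** (Ladder Dichotomy). *There are $C,\zeta_0>0$, depending only on $K$, $\beta$, and $\xi$, with the following property. Let $0<\zeta\le\zeta_0$, and let $A$ be a set of products with $\xi\mu/2\le h_i\le2\mu$. Let $x,j\in A$, and let $W\subseteq A$ be a $(5\zeta^5,\lceil\zeta^{-4}\rceil)$-ladder for $(x,j)$ with slope $\psi$.*

i. **(Inference)** *If $\psi\ge\zeta/2$, then $|p_{xj}-p_{xk^*}|\le C\zeta\mu$ and $|p_{jx}-p_{k^*x}|\le C\zeta\mu$.*

ii. **(Elimination)** *If $\psi\le2\zeta$, then for every feasible $S\subseteq A$ containing $j$, some $k\in W\setminus\{j\}$ satisfies*

$$F(S)\le(1+C\zeta)\,F\big((S\setminus\{j\})\cup\{k\}\big).$$

**Proof.** Measure all $h_i$ and $p_{ik}$ in units of $\mu$. Implied constants depend only on $K$, $\beta$, and $\xi$. For any product in $A$, both weight vectors of Lemma 1 have total mass at most $4/\xi$.

Let $p^+\ge p^-$ be the two numbers $p_{jk^*}$ and $p_{k^*j}$, and put $d:=p^++p^--\max\{h_j,h_{k^*}\}$. Then

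$$\psi=\min\{p^+-p^-,d\},\qquad 0\le d\le p^-,\qquad \xi/4\le p^+\le2.$$

Reverse $W$ if necessary, keeping $k^*$ fixed, so that $p_{ik}=p^++O(\zeta^5)$ and $p_{ki}=p^-+O(\zeta^5)$ for $i\prec k$. Equation (2) reads $p_{ik}(1-H_{ik})=p_{ik}+p_{ki}-h_k$. Hence

$$p^+(1-H_{ik})=d+O(\zeta^5),\qquad p^-(1-H_{ki})=d+O(\zeta^5)\qquad(i\prec k).\tag{4}$$

Put $u:=1-d/p^+\in[0,1]$.

*Part (i), Step 1: The matrix on the ladder.* Here $p^-\ge d\ge\zeta/2$. With $v:=1-d/p^-$, Equation (4) gives

$$H_{ik}=u+O(\zeta^4),\qquad H_{ki}=v+O(\zeta^4)\qquad(i\prec k),\tag{5}$$

and we have

$$1-u\ge\frac\zeta4,\qquad u-v=\frac{d(p^+-p^-)}{p^+p^-}\ge\frac{\zeta^2}{16}.$$

*Step 2: Interpolation.* Let $(y_k)_{k\in W}$ be either $(H_{xk})$ or $(H_{kx})$, and let $D$ be its spread over $W\setminus\{j\}$. By Lemma 1, $y$ is a nonnegative combination of the rows, or of the columns, of $(H_{ik})_{i,k\in W}$. The total weight is $O(1)$. There are at least $\zeta^{-4}$ members on each side of $j$, so we can choose $i\prec j\prec k$ such that $i$ and $k$ have weight $O(\zeta^4)$. Let $m$ be the total weight strictly between them.

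By (5), up to $O(\zeta^4)$ per unit of weight, a member before $i$ or after $k$ contributes equally to $y_i$, $y_j$, and $y_k$. A member strictly between $i$ and $k$ contributes $u$ to one of $y_i,y_k$ and $v$ to the other. Therefore

$$D\ge|y_k-y_i|\ge(u-v)m-O(\zeta^4),\qquad|y_j-y_i|\le m+O(\zeta^4).$$

Together with $|y_i-y_{k^*}|\le D$, this gives

$$|y_j-y_{k^*}|=O(\zeta^{-2}D+\zeta^2).\tag{6}$$

*Step 3: Returning to sales.* Put $s:=p_{xk^*}$ and $s':=p_{k^*x}$. For $k\in W\setminus\{j\}$, Equation (2) and the ladder conditions give

$$sH_{xk}=h_{k^*}-s'+O(\zeta^5),\qquad s'H_{kx}=h_x-s+O(\zeta^5).$$

Thus $sD=O(\zeta^5)$ for the first choice of $y$, and $s'D=O(\zeta^5)$ for the second. By (6),

$$s\,|H_{xj}-H_{xk^*}|=O(\zeta^2),\qquad s'\,|H_{jx}-H_{k^*x}|=O(\zeta^2).\tag{7}$$

By (2), the vector $(p_{xj},p_{jx})$ solves

$$\begin{pmatrix}1&H_{jx}\\H_{xj}&1\end{pmatrix}\begin{pmatrix}p_{xj}\\p_{jx}\end{pmatrix}=\begin{pmatrix}h_x\\h_j\end{pmatrix}.$$

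By (7) and (2) for the pair $\{x,k^*\}$, the vector $(s,s')$ solves the same system with residual $O(\zeta^2)$.

It remains to bound the determinant. Since $s+s'\ge h_x$, one of $s,s'$ is at least $\xi/4$. If $s\ge\xi/4$, then (7) and Lemma 1 give

$$H_{jx}H_{xj}\le H_{jx}H_{xk^*}+O(\zeta^2)\le H_{jk^*}+O(\zeta^2).$$

If $s'\ge\xi/4$, they give $H_{jx}H_{xj}\le H_{k^*j}+O(\zeta^2)$ in the same way. In both cases, (5) shows that the determinant is at least $1-u-O(\zeta^2)\ge\zeta/8$. The two vectors therefore differ by $O(\zeta)$.

*Part (ii), Case 1: $d\le2\zeta$.* Take any $k\succ j$. By (4), $H_{jk}\ge1-O(\zeta)$. Let $w$ be given by Lemma 2(ii) for $S':=(S\setminus\{j\})\cup\{k\}$. Lemma 1 yields

$$(Hw)_j\ge H_{jk}(Hw)_k\ge(1-O(\zeta))r_k\ge(1-O(\zeta))r_j.$$

So a multiple $(1+O(\zeta))w$ satisfies the hypothesis of Lemma 2(i) for $S$, and the claim follows.

*Case 2: $p^+-p^-\le2\zeta$.* Now (4) gives $H_{ik}=u+O(\zeta)$ for all distinct $i,k\in W$. For $a\in S\setminus\{j\}$ and every $k\in W$, Lemma 1 gives

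$$H_{ak}=u\|\nu^a\|_1+(1-u)\nu^a_k+O(\zeta),\qquad H_{ka}=u\|\omega^a\|_1+(1-u)\omega^a_k+O(\zeta).$$

By averaging, some $k\in W\setminus S$ has $\sum_{a\in S\setminus\{j\}}(\nu^a_k+\omega^a_k)=O(\zeta^4)$. For this $k$,

$$H_{ak}\le H_{aj}+O(\zeta),\qquad H_{ka}\le H_{ja}+O(\zeta)\qquad(a\in S\setminus\{j\}).$$

Let $w$ be given by Lemma 2(ii) for $S':=(S\setminus\{j\})\cup\{k\}$. Obtain $\tilde w$ from $w$ by moving the weight of $k$ to $j$. Since $\|w\|_1\le K$,

$$(H\tilde w)_a\ge r_a-O(\zeta)\quad(a\in S\setminus\{j\}),\qquad(H\tilde w)_j\ge(Hw)_k-O(\zeta)\ge r_j-O(\zeta).$$

Also $h^\top\tilde w\le(1+O(\zeta))h^\top w$. Prices are at least $\beta$, so Lemma 2(i) applies to $(1+O(\zeta))\tilde w$ and proves the claim. □

**Lemma 4** (Few Pairs Lack a Ladder). *For every $\delta>0$ and $M\ge1$ there is $R=R(\delta,M)$ with the following property. Let $A$ be a set of products with $h_i\le2\mu$, and let $Q$ contain each member of $A$ independently with probability $q$. Call an ordered pair $(x,j)$ of distinct members exposed if it has no $(\delta,M)$-ladder contained in $Q\cup\{j\}$. The expected number of exposed pairs is at most $RN/q$.*

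**Proof.** Fix $x$ and divide $[0,2]$ into intervals of length at most $\delta$. Color each pair $i<k$ in $A\setminus\{x\}$ by the intervals containing

$$r_i,\quad h_i/\mu,\quad p_{xi}/\mu,\quad p_{ix}/\mu,\quad p_{ik}/\mu,\quad p_{ki}/\mu.$$

The number of colors depends only on $\delta$. By Ramsey's theorem, there is $R$ such that any $R$ products contain $2M+2$ whose pairs all have one color. The first $2M+1$ of these form a ladder for $x$ and their middle member.

Consequently, fewer than $R$ members $j$ of $Q$ have $(x,j)$ exposed. Otherwise those members would contain a ladder for one of themselves. Whether $(x,j)$ is exposed is independent of whether $j\in Q$. Hence

$$q\sum_j\mathbb P[(x,j)\text{ exposed}]=\mathbb E\,\big|\{j\in Q:(x,j)\text{ exposed}\}\big|\le R.$$

Summing over $x$ proves the lemma. □

### 4.4. Proof of the Performance of PivotETC

Let $\bar h:=\max_ih_i$. We may assume $\bar h>0$, since otherwise every revenue is zero. Note that $\beta\bar h\le\mathrm{OPT}\le K\bar h$.

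Attach to each feasible assortment an infinite sequence of independent purchases, revealed one at a time when it is offered. These sequences determine $n$ and $\mu$, and they are independent of the pivots. We analyze exploration as if it always ran to completion, which can only increase the truncated regret.

**Lemma 5.** *If $\delta_0\le1/2$, there is an event $\mathcal E$, determined by the purchase sequences, with $\mathbb P[\mathcal E]\ge1-1/(N^2T)$ and the following properties. On $\mathcal E$, we have $n\le3n_0/\bar h$ and $\mu/2\le\bar h\le2\mu$. Moreover, for every feasible $S$ and $i\in S$, the first $n$ purchases estimate $\pi(i,S)$ to within $\delta_0\mu$.*

The proof is in the appendix.

**Proof of Theorem 1.** Condition on purchase sequences in $\mathcal E$, and take $\varepsilon\le\xi/2$ sufficiently small.

*Step 1: Products with little demand.* After the first removal in Line 2, every active product has $\xi\mu/2\le h_i\le2\mu$. Every removed product has $h_i\le2\xi\mu$. Deleting a product from an assortment does not reduce the sales of the others. Since $\mu\le2\,\mathrm{OPT}/\beta$, at this point

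$$\mathrm{OPT}(A)\ge\mathrm{OPT}-2K\xi\mu\ge\tfrac{1+\alpha}{2}\,\mathrm{OPT}.$$

*Step 2: Accuracy across batches.* We claim that after Line 2 of batch $\ell$, every recorded estimate has error at most $\delta_{\ell-1}\mu$. This holds for tested assortments by Lemma 5. Suppose it holds in batch $\ell<B$, and let $\delta=\zeta^5$ and $M$ be as in Line 3.

Every pair used in a ladder contains a pivot and is therefore settled. An empirical $(3\delta,M)$-ladder is a true $(5\delta,M)$-ladder, and its empirical slope is within $3\delta\le\zeta/2$ of the true slope. By Lemma 3(i), a copied estimate has error at most

$$(\delta+C\delta^{1/5})\mu\le\delta^{1/6}\mu=\delta_\ell\,\mu.$$

This proves the claim by induction.

By Lemma 3(ii), a marked product in any feasible active set can be replaced by a pivot, dividing $F$ by at most $1+C\zeta\le1+C\varepsilon$. Pivots of the current batch are never marked, so $K$ replacements suffice. The final active set therefore satisfies

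$$\mathrm{OPT}(A)\ge(1+C\varepsilon)^{-KB}\,\tfrac{1+\alpha}{2}\,\mathrm{OPT}.\tag{8}$$

*Step 3: The recommendation.* All final errors are at most $\varepsilon\mu$. By (2), the numerator of $\hat H_{ik}$ lies in $[p_{ik}H_{ik}-4\varepsilon\mu,\ p_{ik}H_{ik}]$. Its denominator is positive and lies in $[p_{ik},\ p_{ik}+2\varepsilon\mu]$. Hence

$$0\le\hat H_{ik}\le H_{ik},\qquad p_{ik}(H_{ik}-\hat H_{ik})\le6\varepsilon\mu.$$

Apply Lemma 2(ii) to a best feasible subset of $A$. The resulting $(S^\circ,w)$ is feasible in (3), so $\hat h^\top\hat w\ge\mathrm{OPT}(A)-K\varepsilon\mu$. The constraints of (3) force $\|\hat w\|_1\le K$. Using (1) and $\pi(i,\hat S)\le p_{ik}$,

$$r(\hat S)\ge\sum_{i,k\in\hat S}\pi(i,\hat S)\hat H_{ik}\hat w_k\ge h^\top\hat w-6K^2\varepsilon\mu\ge\mathrm{OPT}(A)-8K^2\varepsilon\mu.$$

By (8) and $\mu\le2\,\mathrm{OPT}/\beta$, the assortment $\hat S$ is $\alpha$-optimal for small $\varepsilon$.

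*Step 4: The number of tests.* Batch 1 tests at most $N+q_1N^2\le2N^{1+1/B}$ assortments in expectation. In batch $\ell<B$, every true $(\delta,M)$-ladder on $j$ and active pivots is an empirical $(3\delta,M)$-ladder. An active pair that remains open is therefore exposed.

By Lemma 4, the expected number of such pairs is at most $R_\ell N/q_\ell$ for a constant $R_\ell$. Each is tested in the next batch with probability at most $2q_{\ell+1}$. That batch thus has at most $2R_\ell N^{1+1/B}$ tests in expectation. The complement of $\mathcal E$ adds at most one to the expected total, since there are at most $N^2$ singletons and pairs.

*Step 5: Regret.* On $\mathcal E$, each test costs at most $n\cdot\mathrm{OPT}\le3Kn_0$, and exploitation costs nothing. The complement of $\mathcal E$ contributes at most one. The truncated regret is therefore $O(N^{1+1/B}\log(NT))$. This proves the bound for $T\ge N$. For $T<N$, the regret is at most $N$. □

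## 5. Connection Between Assortment Learning and Sorting

We now hide a good assortment among products that are consecutive in an unknown order. Finding it requires the retailer to compare many nearly adjacent products.

### 5.1. Comparing Nearby Products in Few Rounds

Let $\sigma$ be a uniformly random order of $\mathcal N$. Divide its first $KN'$ positions into $N':=\lfloor N/K\rfloor$ *blocks* of $K$ consecutive positions. The order orients every graph on $\mathcal N$ from earlier to later products.

**Lemma 6.** *Let $\Gamma_1,\dots,\Gamma_B$ be graphs on $\mathcal N$ with at most $E$ edges each. Suppose $\Gamma_1$ is fixed and each later graph is determined by the orientations of the earlier ones. Call a block hit if it contains both ends of an edge of some $\Gamma_\ell$. For every integer $1\le z\le N'$,*

$$\mathbb P[\text{at least }z\text{ blocks are hit}]\le\Big[\frac{e^2N}{z^2}\Big(1+\frac{4E}{z}\Big)^B\Big]^z.$$

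**Proof.** Given such an order, choose $z$ hit blocks and one edge inside each. Let $Z$ contain one end of each chosen edge, and call the other end its *partner*. Record:

1. the set $Z$ and the positions of all products outside $Z$;
2. for $\ell=1,\dots,B-1$, the in-degree in $\Gamma_\ell$ of each member of $Z$;
3. the partner of each member of $Z$.

We claim that this record determines $\sigma$. Once $\Gamma_\ell$ is known, its orientation can be recovered by repeatedly deleting a source. If the in-degree of a remaining member of $Z$ equals its number of deleted neighbors, that member is a source. If there is no such member, the earliest remaining product lies outside $Z$. It is a source, and Item 1 identifies it.

We thus recover all $B$ graphs in turn. Each chosen block has exactly one position unfilled by Item 1, so the partners locate all members of $Z$. This proves the claim.

Item 1 has at most $\binom Nz N!/z!$ values. Put $y:=2E/z$. Given the preceding entries, the arithmetic–geometric mean inequality bounds the choices by $(1+y)^z$ for each round in Item 2, and by $(By)^z$ for Item 3. Divide by $N!$ and use

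$$\binom Nz\frac1{z!}\le\Big(\frac{e^2N}{z^2}\Big)^z,\qquad By(1+y)^{B-1}\le(1+2y)^B.\qquad\square$$

### 5.2. Proof of Theorem 2

*Step 1: Two models.* In the *null model*, a customer visits each product independently with probability $1/K$, in the order $\sigma$.

The *planted model* also has a uniformly random block $J$. The customer visits exactly one product of $J$, chosen uniformly and independently of her other visits. Products outside $J$ are visited as before.

Both are MCC models, because given the current product, later visits are independent of earlier ones. In the planted model, offering $J$ earns one. An assortment with at most one product of $J$ has the same choice probabilities in both models and earns at most $g_K$.

*Step 2: The null run rarely hits $J$.* Set

$$\phi:=\frac{\alpha-g_K}{4},\qquad\chi:=\frac{\phi^2}{16e^2K^2},\qquad c_0:=\frac{\chi\phi}{8K^3},\qquad m:=\min\{T,\lfloor c_0N^{1+1/B}\rfloor\}.$$

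Run the policy for $m$ periods in the null model. For $\ell\le B$, let $\Gamma_\ell$ join two products if they appear together in one of the first $m$ entries of schedule $\ell$. Leave $\Gamma_\ell$ empty if that schedule has not been chosen. Each graph has at most $E:=\binom K2m$ edges.

Fix the policy's random choices and the set of products that each customer visits. These are independent of $\sigma$. Each purchase then depends only on the relative order of the offered products, so Lemma 6 applies.

Take $z:=\lceil\phi N'\rceil\ge\phi N/(2K)$. Since $N^{1/B}\ge2$, we have $4E/z\le\chi(N^{1/B}-1)$. By convexity,

$$(1+4E/z)^B\le(1-\chi+\chi N^{1/B})^B\le1+\chi N.$$

For $N\ge1/\chi$, the bound in Lemma 6 is at most $2^{-z}$. The position of $J$ is independent of $\sigma$ and of the null run. Hence $J$ is hit with probability at most $\phi+2^{-z}$.

*Step 3: The planted run earns little.* Couple the two runs so that purchases agree until two products of $J$ are offered together. If $J$ is not hit, this does not happen in any exploration period up to $m$. The last schedule does not respond to purchases, so the runs then offer the same $S_t$ for all $t\le m$.

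In the null run, $S_t$ contains two products of $J$ with probability at most $K/(2N')$. In the planted run, therefore,

$$\mathbb E\,r(S_t)\le g_K+\phi+2^{-z}+\frac{K}{2N'},\qquad t\le m,\tag{9}$$

where the expectation includes $\sigma$ and $J$.

*Step 4: Moving into $\Theta_N$.* With probability $N^{-5}$, redraw the starting state uniformly from $\mathcal N\cup\{0\}$. With probability $N^{-5}$, replace each transition by an exit. The resulting model lies in $\Theta_N$.

A customer's path changes with probability at most $2N^{-4}$. Thus every revenue changes by at most $2N^{-4}$. Since $m\le N^2$, the law of the first $m$ periods changes by at most $2N^{-2}$ in total variation.

Now $r^\alpha\ge\alpha-2N^{-4}$. For large $N$, Inequality (9) gives a choice of $(\sigma,J)$ whose modified model satisfies

$$\mathbb E\sum_{t\le m}\big(r^\alpha-r(S_t)\big)\ge2\phi m.$$

This proves the truncated bound with $c:=\phi c_0$. If $T\le cN^{1+1/B}$, then $m=T$, and the bound also holds for $\mathsf{Reg}^\alpha_P$.

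Finally, before the modification, a feasible assortment that omits $k\ge1$ products of $J$ earns at most

$$1-\frac kK\Big(1-\frac1K\Big)^k\le1-\frac{K-1}{K^2}.$$

If $\alpha$ exceeds the right side and $N$ is large, then $J$ is the only $\alpha$-optimal assortment in the modified model. The two regrets then coincide. □

### 5.3. Proof of Theorem 3

**5.3.1. Below the Threshold.** Let $B'\le\min\{B,K\}$ be the smallest integer with $\alpha<1-(1-1/K)^{B'}$. Start from $G_0=\varnothing$. In batch $\ell\le B'$, test $G_{\ell-1}\cup\{i\}$ for every $i\notin G_{\ell-1}$, and let $G_\ell$ be the set with the largest estimated revenue. The first batch determines $n$ as in Section 3.2.2.

With equal prices, $r(S)$ is the probability that the path meets $S$. By a union bound, some product of an optimal assortment adds at least $(\mathrm{OPT}-r(G_{\ell-1}))/K$ to the revenue of $G_{\ell-1}$. On the event of Lemma 5,

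$$\mathrm{OPT}-r(G_\ell)\le(1-1/K)\big(\mathrm{OPT}-r(G_{\ell-1})\big)+2K\delta_0\mu.$$

For a small constant $\delta_0$, the set $G_{B'}$ is $\alpha$-optimal, and the policy commits to it. There are at most $KN$ tests. Step 5 of Section 4.4 gives part (i).

**5.3.2. One Batch Above the Threshold.** Put $L:=2K^2$ and $L':=L-K+1$. Choose a uniformly random set $U$ of $L$ products and a uniformly random subset $V\subset U$ of size $K-1$. For a constant $\varrho\in(0,1)$, define a model as follows:

- The products in $U\setminus V$ form a directed cycle. Each has arrival probability $1/(2KL')$, passes to its successor with probability $\varrho$, and otherwise exits. By symmetry, each is visited with the same probability $h$, and $\varrho^{L'}/(2K)\le h\le1/(2K)$.
- Each product in $V$ has arrival probability $h$ and exits immediately.
- Each product outside $U$ has arrival probability $N^{-2}$ and exits immediately.

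The remaining arrival probability goes to state $0$. For large $N$ it is at least $1/4$, and the model lies in $\Theta_N$.

Offering $V$ and one cycle product earns $Kh$. An assortment that misses $V$ earns at most $\varrho^{-L'}h+KN^{-2}$. Choose $\varrho$ with $\varrho^{-L'}<\alpha K$. For large $N$, every period that misses $V$ then has truncated regret at least some constant $\Delta>0$.

If $\alpha>1-1/K$, also require $\varrho^{-L'}<\alpha K-(K-2)$. The $\alpha$-optimal assortments are then exactly those consisting of $V$ and one cycle product. They all earn $Kh$, so the two regrets coincide. It thus suffices to bound the truncated regret.

Given $U$, the model has two useful properties:

- An assortment with at most one product of $U$ has choice probabilities that do not depend on $V$.
- For any assortment, changing $V$ multiplies the probability of each outcome by at least $\lambda_*:=1/(2KL)$. Indeed, each possible outcome in $U\cup\{0\}$ has probability at least $\lambda_*$, and the other probabilities do not change.

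Let $m:=\lfloor c_1N^2\log T\rfloor$, where $c_1:=1/(24K^2L^2\log(1/\lambda_*))$. Since $T\ge N^3$, we have $m\le T/2$. Let $\tau$ be the length of the exploration batch. All probabilities below include the choice of $(U,V)$.

*Case 1: $\mathbb P[\tau>m]\ge1/2$.* The first schedule is independent of $V$, so each entry meets $V$ with probability at most $K^2/N\le1/4$. The average regret is at least $\Delta m/4$.

*Case 2: $\mathbb P[\tau\le m]>1/2$.* Let $Y$ count the entries, among the first $m$ of the first schedule, that contain at least two products of $U$. Then $\mathbb EY\le mK^2L^2/N^2$. By Markov's inequality, the event

$$\mathcal A:=\{\tau\le m,\ Y\le4mK^2L^2/N^2\}$$

has probability at least $1/4$. On this event, $\lambda_*^Y\ge T^{-1/6}$.

Let $V'$ be an independent copy of $V$ given $U$. Any feasible assortment misses $V'$ with probability at least $1-K^2/L=1/2$. In the run under $V$, therefore,

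$$\mathbb P[\mathcal A,\ S_t\cap V'=\varnothing]\ge1/8,\qquad t>m.$$

On $\mathcal A$, the assortment $S_t$ is determined by the policy's random choices and the history through period $\tau$. Each such history is at least $T^{-1/6}$ times as likely under $V'$ as under $V$. The average regret under $V'$ is thus at least $\Delta T^{5/6}/16$. Finally,

$$T^{5/6}\ge N^2T^{1/6}\ge\tfrac16N^2\log T.$$

In both cases some instance has truncated regret $\Omega(N^2\log T)$. □

## 6. Conclusion

For a fixed display limit and price range, and any fixed ratio between $g_K$ and one, the cost of learning with a fixed number $B$ of batches has exponent exactly $1+1/B$ in the number of products. With one batch, $\alpha>1/K$, and $T\ge N^3$, both factors in the truncated regret $N^2\log T$ are necessary.

Three questions remain open. First, for $B\ge2$ our bounds differ by a factor of $\log T$. Second, we have not determined the exponent below $g_K$ for unequal prices, or for equal prices when $2\le B<K$ and $\alpha\ge1-(1-1/K)^B$. Third, a practical policy would need to replace the Ramsey argument by one with moderate dependence on $K$ and $1/(1-\alpha)$.

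## Appendix. Proofs for Technical Results in Section 4

Here $\rho$ denotes the transition matrix restricted to products. By Assumption 1, $G:=(I-\rho)^{-1}$ exists. Its entry $G_{ik}$ is the expected number of visits to $k$ from $i$, so $G_{ik}=H_{ik}G_{kk}$.

**Proof of Lemma 1.** The first inequality is the Markov property at the first visit to $x$. If $x\in W$, take both vectors to be the unit vector at $x$. Otherwise, let $\nu^x_i$ be the probability that a path from $x$ first enters $W$ at $i$. This gives the first identity.

For $i\in W$, let $f_i$ be the probability that a path from $i$ visits $x$ and does not return to $W$ before its last visit to $x$. Put $\omega^x_i:=G_{ii}f_i$. Split a path at its last visit to $W$ before its last visit to $x$. This shows that a path from any product $k$ visits $x$ after visiting $W$ with probability

$$\sum_{i\in W}G_{ki}f_i=\sum_{i\in W}H_{ki}\omega^x_i.$$

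For $k\in W$, this probability equals $H_{kx}$. Averaging over the arrival distribution gives $\sum_ih_i\omega^x_i\le h_x$. □

**Proof of Lemma 2.** For $S'\subseteq S$, Inequality (1) gives

$$r(S')\le\sum_{i\in S'}\pi(i,S')(Hw)_i\le h^\top w.$$

This proves (i).

For (ii), monotone iteration from zero yields $v\in[0,1]^{\mathcal N}$ with

$$v_i=\max\{r_i\mathbb 1\{i\in S\},(\rho v)_i\}.$$

The vector $f:=(I-\rho)v$ is nonnegative and supported on $S^\circ:=\{i\in S:v_i=r_i\}$. Put $w_k:=G_{kk}f_k$. Then $Hw=Gf=v$, and $w_k\le v_k\le1$. The equality case of (1) gives $r(S^\circ)=h^\top w$. By (i), this value is $F(S)$. □

**Proof of Lemma 5.** We use the maximal form of Bernstein's inequality. For independent centered variables bounded by one in absolute value, with total variance at most $v$, some partial sum exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2v+2y/3))$.

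Let $\bar n:=\lceil2n_0/\bar h\rceil\le3n_0/\bar h$. For each feasible $S$ and $i\in S$, the indicators of purchasing $i$ have mean at most $\bar h$. Apply the inequality to the first $\bar n$ of them, with $v=3n_0$ and $y=\delta_0n_0$. The failure probability is at most $2\exp(-\delta_0^2n_0/7)$. There are at most $N^K$ choices of $(i,S)$, so the event $\mathcal E$ that none fails has the stated probability.

On $\mathcal E$, a singleton with $h_i=\bar h$ has at least $n_0$ sales by cycle $\bar n$. Hence $n\le\bar n$, and every frequency has error at most $\delta_0n_0/n=\delta_0\mu$. Since $\max_i\hat h_i=\mu$, we also have $|\bar h-\mu|\le\delta_0\mu$. □
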